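# The Optimal $H_\infty$ Level of Distributed Filtering, up to Constants, on Bounded-Degree Networks with Noisy Two-Way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant that is not asymptotically stable is observed by a network of filters, each of which receives noisy linear functions of its neighbours' estimates. Zamani and Ugrinovskii gave a sufficient condition for such a network to meet an $H_\infty$ specification. We bound the best level attainable by any causal filters, linear or not, in terms of the smallest eigenvalue $\mu$ of a network observability Gramian. Suppose that degrees and sensor gains are bounded, that each link has a reverse link of comparable strength, and that the initial error has a fixed, sufficiently large weight. Then the optimal level is of order $\mu^{-1/2}$, with constants that depend on the plant and on these bounds but not on the size of the network. The link matrices may have any rank. For arbitrary directed graphs we give a necessary and sufficient condition for a finite level. For symmetric isotropic links, and plants whose imaginary-axis eigenvalues are semisimple, the original minimum-energy filter can be tuned to the optimal order with no bound on the degrees.

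## I. INTRODUCTION

In a sensor network, a node that cannot detect the plant from its own measurements must rely on its neighbours' estimates. These may be only partly transmitted, and they are corrupted on every link. This paper asks how much disturbance attenuation is possible under these conditions, and how to achieve it.

When full estimates are exchanged without error, the existence of convergent distributed observers is well understood [2], [3], [4]. On connected undirected graphs, large consensus gains even approach the centralized Kalman filter [5]. For partial exchange, Ugrinovskii [6], [7] studied a detectability property of the network. It is necessary for consensus observers with constant gains to converge, but it is not sufficient [7].

Guaranteed $H_\infty$ performance has been obtained from matrix inequalities and Riccati equations [8], [9], [10]. Zamani and Ugrinovskii [1] treated noisy partial exchange by Mortensen's minimum-energy method [11]. Their main theorem guarantees convergence and an $H_\infty$ bound, provided a network-wide inequality holds and local Riccati equations have bounded positive definite solutions. They added local guarantees in [12]. All these conditions are sufficient only. They do not say how far the guaranteed level is from the optimum, or whether another filter succeeds when they fail.

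The known performance limits concern other settings. Bamieh *et al.* [13] bound the variance achievable by local linear feedback on lattices. Pirani *et al.* [14] analyse the $H_\infty$ norm of a fixed consensus protocol. Li *et al.* [15] find the best mean-square decay exponent over Gaussian links at high signal-to-noise ratio, with no process or measurement noise. We know of no matching upper and lower bounds for the problem of [1].

We give such bounds. Theorem 1 shows that no causal filter network does better than a constant times $\mu^{-1/2}$. It also provides, on every strongly connected graph with $\mu>0$, a periodic linear filter whose level exceeds this bound by a factor controlled by the plant, the sensor gains, the degrees and the return paths of the links. On such graphs the hypotheses of [1] are thus replaced by the single necessary condition $\mu>0$. Theorem 2 removes the dependence on degree for symmetric isotropic links, using the filter of [1] itself. In an example with $N$ nodes, the hypotheses of [1] fail for every tuning, while our filter attains the optimal order $N$. Our constants are not sharp, and we do not claim a smaller level than [1] on every instance where [1] applies.

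Several ideas are borrowed. The lower bound splices different executions together, as in distributed computing [16]. The least-squares step is a problem of estimation from relative measurements [17]. Signalling and time variation are classical remedies for decentralized fixed modes [18], [19], and our solvability criterion is an analogue of the quotient fixed mode criterion [20]. The main new step in the construction is to bound the energy of the signalling, and the noise it admits, independently of the size of the network.

Section II states the problem and Section III constructs the filter. Section IV proves the main theorem. Section V treats the tuning of the filter of [1], Section VI gives the example, and Section VII concludes.

## II. THE FILTERING PROBLEM

The plant is
$$\dot x=Ax+Bw,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
We assume throughout that $A$ is not Hurwitz, since otherwise open-loop prediction attains a level independent of the network.

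There are $N$ nodes. A link $(i,j)\in\mathbf E$ carries information from $j$ to $i$, and $\mathcal N_i=\{j:(i,j)\in\mathbf E\}$. Node $i$ has an a priori estimate $\xi_i$ of $x_0$ and receives
$$y_i=C_ix+v_i,\qquad c_{ij}=W_{ij}\hat x_j+\epsilon_{ij},\quad j\in\mathcal N_i. \tag{2}$$
This is the model of [1], with its invertible disturbance coefficients absorbed into $C_i$ and $W_{ij}$. A noisier link therefore has a smaller $W_{ij}$. Links with $W_{ij}=0$ are deleted. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\mathcal L_2$ norm of a signal.

A *distributed filter* is a family of causal maps
$$\hat x_i=\mathcal F_i\big(\xi_i,y_i,(c_{ij})_{j\in\mathcal N_i}\big)$$
between locally square-integrable signals. We require well-posedness: the equations of any set of nodes with no incoming links, in particular of the whole network, have exactly one solution in $\mathcal L_2[0,T]$ for every $T$ and all data. The maps may be nonlinear, time-varying and infinite-dimensional. They may be designed with knowledge of the whole model.

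Let $e_i=\hat x_i-x$, and let $e,v,\epsilon$ be the stacked signals. A filter *attains* $(\beta,\gamma)$ if, for all $x_0$, all $\xi_i$ and all disturbances in $\mathcal L_2[0,\infty)$,
$$\|e\|^2\le\beta\sum_i|x_0-\xi_i|^2+\gamma^2\big(N\|w\|^2+\|v\|^2+\|\epsilon\|^2\big). \tag{3}$$
This is the criterion of [1] with error weight $P=\gamma^{-2}I$ and initial weights $\beta\gamma^{-2}I$. It implies that criterion for every $P\le\gamma^{-2}I$. Let $\gamma^*_\beta$ be the infimum of the attainable $\gamma$ for a given $\beta$, and let $\gamma^*=\inf_\beta\gamma^*_\beta$. The infimum of the empty set is $\infty$.

Let $\mathcal U$ be the spectral subspace of $A$ for the eigenvalues with nonnegative real part. Let $\Pi$ be its spectral projector and $\Pi_s=I-\Pi$. For an $n\times n$ matrix $M$ put $\tilde M=I_N\otimes M$. For $z=\operatorname{col}(z_1,\dots,z_N)$ define
$$Hz=\operatorname{col}\big((C_iz_i)_i,\ (W_{ij}(z_i-z_j))_{(i,j)\in\mathbf E}\big). \tag{4}$$
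Define $O$ in the same way from $O_i=\operatorname{col}(C_iA^k)_{0\le k<n}$ and $O_{ij}=\operatorname{col}(W_{ij}A^k)_{0\le k<n}$, so that
$$|Oz|^2=\sum_{k=0}^{n-1}|H\tilde A^kz|^2. \tag{5}$$
The quantity that governs performance is
$$\mu=\min\{|Oz|^2:\ z\in\mathcal U^N,\ |z|=1\}. \tag{6}$$
It is positive exactly when $(\tilde A,H)$ is detectable.

The symbol $\lesssim$ denotes an inequality up to a positive factor that depends **only on $A$**. Let $\bar c=\max_i\|C_i\|$. We have $\|O_{ij}\|\lesssim\|W_{ij}\|$, and taking all $z_i$ equal in (6) gives
$$\mu\lesssim\bar c^{\,2}. \tag{7}$$

Recall that $e^{At}$ and all spectral projectors of $A$ are polynomials in $A$.

**Lemma 1.** (i) If $M$ is a complex polynomial in $A$, then $|H\tilde Mz|\lesssim\|M\|\,|Oz|$ for all $z\in\mathbb C^{nN}$.

(ii) There are real functions $\phi_k^\pm\in\mathcal L_2[0,1]$, depending only on $A$, with
$$\int_0^1\phi_k^\pm(\tau)e^{\pm A\tau}d\tau=A^k\Pi,\qquad 0\le k<n.$$

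*Proof.* (i) Some of $I,A,\dots,A^{n-1}$ form a basis of the polynomials in $A$. Hence $M=\sum_km_kA^k$ with $\sum_k|m_k|^2\lesssim\|M\|^2$. Apply the Cauchy–Schwarz inequality and (5).

(ii) The map $\phi\mapsto\int_0^1\phi(\tau)e^{\pm A\tau}d\tau$ takes values in the real polynomials in $A$. A linear functional vanishing on its range vanishes on every $e^{\pm A\tau}$, and by differentiation on every power of $A$. So the map is onto. ∎

## III. A PERIODIC MINIMUM-ENERGY DISTRIBUTED FILTER

In this section the graph is strongly connected and $\mu>0$. Let $d\ge1$ bound all in-degrees and out-degrees. For each link $a=(i,j)$ fix a directed *return path* $\pi_a$ from $i$ to $j$. Let $\ell,\chi\ge1$ be such that every $\pi_a$ has at most $\ell$ links, and $\|W_b\|\ge\|W_a\|/\chi$ for each $b\in\pi_a$. Put
$$\rho=\sqrt d\,\ell\chi .$$
If every link has a reverse link with the same norm, we may take $\rho=\sqrt d$.

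Time is divided into frames $[2m,2m+2)$, with local time $\tau\in[0,2)$. Node $i$ begins a frame with a vector $\bar x_i$, equal to $\xi_i$ in the first frame. It outputs
$$\hat x_i=e^{A\tau}\bar x_i+\sigma_i(\tau), \tag{8}$$
where $\sigma_i=0$ on $[0,1)$. In the first half of the frame the nodes gather data about their errors
$$\eta_i=\Pi\big(\bar x_i-x(2m)\big).$$
In the second half they use the signals $\sigma_i$ to compute a correction.

Call a link $a$ *active* if $\|O_a\|^2\ge\mu/(8d)$. The inactive links contribute at most $\frac{\mu}{8d}\cdot4d\,|z|^2$ to $|Oz|^2$. Let $\hat O$ be $O$ with their rows removed, restricted to $\mathcal U^N$. Then
$$|\hat Oz|^2\ge\tfrac\mu2|z|^2,\qquad \|W_a\|^{-2}\lesssim d/\mu\quad\text{for active }a. \tag{9}$$
Inactive links may still occur in return paths. A star on $O_i$, $O_a$ or $\hat O$ denotes the adjoint of the restriction to $\mathcal U$ or $\mathcal U^N$.

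At $\tau=1$, node $i$ computes, for its sensor and its active incoming links $a$,
$$r_i=\operatorname{col}_k\int_0^1\phi_k^+\,(C_i\hat x_i-y_i)\,d\tau,\qquad r_a=\operatorname{col}_k\int_0^1\phi_k^+\,(W_a\hat x_i-c_a)\,d\tau .$$
Write $x=e^{A\tau}x(2m)+x_w(\tau)$, where $x_w$ is the response to $w$ within the frame. By Lemma 1(ii), the stacked vector satisfies
$$r=\hat O\eta+\nu,\qquad |\nu|^2\lesssim N\bar c^{\,2}\|B\|^2\|w\|^2+\|v\|^2+\|\epsilon\|^2, \tag{10}$$
with norms taken over the frame.

The minimum-energy estimate of $\eta$ in the model (10) minimizes $|\hat Oz-r|^2$. To approximate it the nodes need to exchange messages, although only their estimates are transmitted.

**Lemma 2.** Let $\mathcal I\subset[1,2)$ be an interval of positive length, and let $b=(i,j)$ be a link. Suppose node $j$ knows $f\in\mathcal U$ at the start of $\mathcal I$. There is a bounded signal $\sigma_j$ on $\mathcal I$, linear in $f$ and of energy $|f|^2$, from which node $i$ obtains
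$$f+\zeta/\|W_b\|,\qquad \zeta\in\mathcal U,\quad|\zeta|^2\le\int_{\mathcal I}|\epsilon_b|^2d\tau .$$

*Proof.* Let $f_l$ be the coordinates of $f$ in an orthonormal basis of $\mathcal U$. Choose unit vectors $q,q'$ with $W_bq=\|W_b\|q'$. Choose bounded orthonormal functions $\psi_l$ on $\mathcal I$ that are orthogonal to all entries of $e^{A\tau}$. Set $\sigma_j=q\sum_lf_l\psi_l$. By (2) and (8),
$$\int_{\mathcal I}\psi_l\,q'^\top c_b\,d\tau=\|W_b\|f_l+\int_{\mathcal I}\psi_l\,q'^\top\epsilon_b\,d\tau .$$
Bessel's inequality completes the proof. ∎

A loud message spoils the sender's estimate, and a quiet one is spoiled by noise. The amplitudes below balance these two effects. Set
$$h=\frac1{2\|\hat O\|^2},\qquad \Lambda=4\ln\big(4\|e^{2A}\|^2\big),\qquad R=\Big\lceil\frac{\Lambda}{h\mu}\Big\rceil .$$
By (9), $h\le1/\mu$, and so $hR\lesssim1/\mu$.

Starting from $z^0=0$, the nodes perform rounds $p=0,\dots,R-1$. Every transmission over a link has its own subinterval of $[1,2)$. Round $p$ has three steps.

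1. On each active link $a=(i,j)$, node $j$ sends $(h\mu/d)^{1/2}z_j^p$. Node $i$ undoes the scaling, obtains a noisy copy $\check z_a^p$ of $z_j^p$, and forms
$$s_a^p=O_a(z_i^p-\check z_a^p)-r_a .$$
2. Node $i$ sends $(h/\ell)^{1/2}O_a^*s_a^p/\|W_a\|$ along $\pi_a$. Each intermediate node forwards the vector it obtains. Node $j$ undoes the scaling and obtains $O_a^*s_a^p+\delta_a^p$, where $\delta_a^p$ is the accumulated noise.
3. Each node $i$ sets $s_i^p=O_iz_i^p-r_i$ and, summing over active links,
$$z_i^{p+1}=z_i^p-h\Big[O_i^*s_i^p+\sum_{a\text{ into }i}O_a^*s_a^p-\sum_{a\text{ out of }i}\big(O_a^*s_a^p+\delta_a^p\big)\Big]. \tag{11}$$

The next frame starts from
$$\bar x_i^+=e^{2A}(\bar x_i-z_i^R). \tag{12}$$
This filter is linear and periodic. It is well posed because the outputs on each subinterval depend only on data received before that subinterval.

**Remark 1.** Step 2 makes both ends of a link use the same residual $s_a^p$. The noise of step 1 then enters (11) only through $\hat O^*$, so the messages of step 1 can be very quiet. The bandwidth needed grows with the number of transmissions per frame. The model (2) does not limit bandwidth.

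## IV. CONVERGENCE AND OPTIMALITY ANALYSIS

We can now state the main result.

**Theorem 1.** Let $A$ not be Hurwitz. There are constants $\kappa\ge1$, depending only on $A$, and $\kappa_\beta>0$, depending only on $A$ and $\beta$, such that the following hold.

(a) On every graph,
$$\gamma_\beta^*\ge\kappa_\beta^{-1}\mu^{-1/2}. \tag{13}$$
If all eigenvalues of $A$ on the imaginary axis are semisimple, then also $\gamma^*\ge\kappa^{-1}\mu^{-1/2}$.

(b) If the graph is strongly connected and $\mu>0$, the filter of Section III satisfies
$$\|e\|^2\le\kappa\sum_i|x_0-\xi_i|^2+\frac\kappa\mu\Big(N\bar c^{\,2}\|B\|^2\|w\|^2+\|v\|^2+\rho^2\|\epsilon\|^2\Big). \tag{14}$$
Moreover, $e(t)\to0$ for all $\mathcal L_2$ disturbances. Without disturbances the convergence is exponential, at a rate that depends only on $A$.

Part (a) rests on the following lemma.

**Lemma 3.** If some distributed filter attains $(\beta,\gamma)$, then for all $T>0$ and $z\in\mathbb C^{nN}$,
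$$\int_0^T|e^{\tilde At}z|^2dt\le\beta|z|^2+\gamma^2\int_0^T|He^{\tilde At}z|^2dt. \tag{15}$$

*Proof.* Adding the inequalities for the real and imaginary parts, we may assume that $z$ is real. If $x_0=\xi_1=\dots=\xi_N=\xi$ and there are no disturbances, then (3) forces $e=0$. Hence, for every $i$ and $\xi$,
$$\mathcal F_i\big(\xi,\ C_ie^{At}\xi,\ (W_{ij}e^{At}\xi)_j\big)=e^{At}\xi. \tag{16}$$

Now take $x_0=0$, $w=0$ and $\xi_i=z_i$. On $[0,T]$ let
$$v_i=C_ie^{At}z_i,\qquad \epsilon_{ij}=W_{ij}e^{At}(z_i-z_j),$$
and let both vanish afterwards. If every node $j$ outputs $e^{At}z_j$, then node $i$ receives exactly the data in (16) with $\xi=z_i$. These outputs therefore form the unique solution on $[0,T]$, and (3) gives (15). ∎

*Proof of Theorem 1(a).* Suppose $(\beta,\gamma)$ is attained, and let $z\in\mathcal U^N$. No nonzero free motion in $\mathcal U$ is square-integrable. By compactness of the unit sphere, there is $T=T(A,\beta)$ with
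$$\int_0^T|e^{At}\xi|^2dt\ge(\beta+1)|\xi|^2\qquad\text{for all }\xi\in\mathcal U .$$
Lemmas 3 and 1(i) then give
$$|z|^2\lesssim\gamma^2|Oz|^2\int_0^T\|e^{At}\|^2dt,$$
which proves (13).

In the semisimple case, write $\Pi=\Pi_++\sum_\lambda\Pi_\lambda$. Here $\Pi_+$ is the spectral projector for the open right half-plane, and $\lambda$ runs over the imaginary-axis eigenvalues. We have $e^{At}\Pi_\lambda=e^{\lambda t}\Pi_\lambda$. Apply (15) to $\tilde\Pi_\lambda z$, divide by $T$ and let $T\to\infty$. This gives
$$|\tilde\Pi_\lambda z|\le\gamma|H\tilde\Pi_\lambda z|\lesssim\gamma|Oz| .$$
Next apply (15) to $e^{-\tilde AT}\tilde\Pi_+z$. As $T\to\infty$ the term containing $\beta$ vanishes, and Lemma 1(i) gives
$$|\tilde\Pi_+z|^2\lesssim\int_0^\infty|e^{-\tilde At}\tilde\Pi_+z|^2dt\lesssim\gamma^2|Oz|^2\int_0^\infty\|e^{-At}\Pi_+\|^2dt .$$
Adding the components yields $|z|\lesssim\gamma|Oz|$, whatever the value of $\beta$. ∎

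*Proof of Theorem 1(b).* Fix a frame. With norms taken over that frame, put
$$\mathcal E=\mu^{-1}\big(N\bar c^{\,2}\|B\|^2\|w\|^2+\|v\|^2+\rho^2\|\epsilon\|^2\big).$$

*Noise in the iteration.* Let $u^p=z^p-\eta$. Let $\delta^p$ have components $\delta_j^p=\sum_{a\text{ out of }j}\delta_a^p$. Let $\theta^p$ have components $O_a(z_j^p-\check z_a^p)$ on the active links $a=(i,j)$, and zero on the sensors. Then (10) and (11) give
$$s^p=\hat Ou^p+\omega^p,\qquad \omega^p=\theta^p-\nu,\qquad u^{p+1}=u^p-h\hat O^*s^p+h\delta^p .$$

The transmissions use disjoint intervals, so the noise vectors $\zeta$ of Lemma 2 satisfy $\sum|\zeta|^2\le\|\epsilon\|^2$, the sum being over all transmissions in the frame. In step 1, $|\theta_a^p|^2\lesssim\frac d{h\mu}|\zeta|^2$. In step 2,
$$\delta_a^p=(\ell/h)^{1/2}\|W_a\|\sum_{b\in\pi_a}\frac{\zeta_b}{\|W_b\|},\qquad\text{so}\qquad h|\delta_a^p|^2\le\ell^2\chi^2\sum_{b\in\pi_a}|\zeta_b|^2 .$$
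Each $\delta_j^p$ is a sum of at most $d$ such terms. Therefore
$$h\sum_p|\theta^p|^2\lesssim\frac d\mu\|\epsilon\|^2,\qquad h\sum_p|\delta^p|^2\le\rho^2\|\epsilon\|^2 .$$
Together with (10) and $hR\lesssim1/\mu$, this shows that
$$D:=h\sum_p\Big(|\omega^p|^2+\frac6\mu|\delta^p|^2\Big)\lesssim\mathcal E. \tag{17}$$

*Dissipation.* Since $2h\|\hat O\|^2=1$,
$$|u^{p+1}|^2\le|u^p|^2-2h\langle\hat Ou^p,s^p\rangle+h|s^p|^2+2h\langle u^p,\delta^p\rangle+2h^2|\delta^p|^2 .$$
Here $|s^p|^2-2\langle\hat Ou^p,s^p\rangle=|\omega^p|^2-|\hat Ou^p|^2$. By (9),
$$2\langle u^p,\delta^p\rangle\le\tfrac12|\hat Ou^p|^2+\tfrac4\mu|\delta^p|^2 .$$
Using $h\le1/\mu$, we obtain
$$|u^{p+1}|^2\le|u^p|^2-\frac h2|\hat Ou^p|^2+h\Big(|\omega^p|^2+\frac6\mu|\delta^p|^2\Big). \tag{18}$$
Summing (18) from $u^0=-\eta$ and using (17) gives
$$\max_p|z^p|^2+h\sum_p|s^p|^2\lesssim|\eta|^2+\mathcal E. \tag{19}$$
Inserting (9) into (18) and using the choice of $R$ gives
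$$|u^R|^2\le(1-h\mu/4)^R|\eta|^2+D\le\frac{|\eta|^2}{4\|e^{2A}\|^2}+D. \tag{20}$$

*Energy of the messages.* The messages of step 1 have total energy at most $h\mu\sum_p|z^p|^2\lesssim\max_p|z^p|^2$. In step 2, each of at most $\ell$ hops carries the original message plus the noise of the earlier hops. For one link $a$ and one round, the energy is at most
$$2h\frac{\|O_a\|^2}{\|W_a\|^2}|s_a^p|^2+\frac{2\ell^2\chi^2}{\|W_a\|^2}\sum_{b\in\pi_a}|\zeta_b|^2 .$$
Sum over $a$ and $p$, and use (9) and (19). On the frame this gives
$$\|\sigma\|^2\lesssim|\eta|^2+\mathcal E. \tag{21}$$

*Summation over frames.* By (7), $N\max_\tau|x_w(\tau)|^2\lesssim\mathcal E$. By (12), the next frame starts with
$$\eta_i^+=-e^{2A}u_i^R-\Pi x_w(2).$$
Hence (20) gives
$$|\eta^+|^2\le\tfrac12|\eta|^2+\kappa'\mathcal E,$$
where $\kappa'$ depends only on $A$. The stable components $\eta_i^s=\Pi_s(\bar x_i-x(2m))$ obey
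$$\eta_i^{s+}=e^{2A}\eta_i^s-\Pi_sx_w(2),$$
and the powers of $e^{2A}\Pi_s$ decay geometrically. It follows that
$$\sum_{\text{frames}}\big(|\eta|^2+|\eta^s|^2\big)\lesssim\sum_i|x_0-\xi_i|^2+\sum_{\text{frames}}\mathcal E .$$
Within a frame, $e_i=e^{A\tau}(\eta_i+\eta_i^s)-x_w+\sigma_i$. Together with (21), this proves (14).

Every frame uses the same finite set of bounded waveforms. For a given network, the supremum of $|e|^2$ over a frame is thus at most a constant times $|\eta|^2+|\eta^s|^2+\mathcal E$. This sequence is summable. Without disturbances it decays geometrically, at a rate determined by $A$. ∎

Two consequences of Theorem 1 are worth stating separately.

*The optimal level.* On a strongly connected graph with $\mu>0$, for every $\beta\ge\kappa$,
$$\frac1{\kappa_\beta\sqrt\mu}\le\gamma_\beta^*\le\frac{\kappa\max\{\rho,\ \bar c\|B\|\}}{\sqrt\mu}. \tag{22}$$
For a fixed plant and fixed $\beta$, the optimal level is therefore of order $\mu^{-1/2}$ on any family of such networks with bounded $\rho$ and $\bar c$. This includes directed networks of bounded degree with short return paths of comparable strength. If the imaginary-axis eigenvalues are semisimple, the same conclusion holds for $\gamma^*$.

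*Solvability on an arbitrary directed graph.* Regard a strongly connected component $\mathbf S$ as a network on its own, in which each link $(i,j)$ entering from outside is an additional sensor $W_{ij}$ at node $i$. Let $\mu_{\mathbf S}$ be the number (6) for this network.

**Corollary 1.** We have $\gamma^*<\infty$ if and only if $\mu_{\mathbf S}>0$ for every strongly connected component $\mathbf S$.

*Proof.* Suppose all $\mu_{\mathbf S}>0$. An entering link supplies $c_{ij}=W_{ij}x+(W_{ij}e_j+\epsilon_{ij})$, which is a measurement whose disturbance contains an upstream error. Apply Theorem 1(b) to the components in topological order. This gives (3) with finite $\beta$ and $\gamma$.

Conversely, suppose that $\mu_{\mathbf S}=0$ and that some filter attains $(\beta,\gamma)$. Take a minimizer $z$ for $\mathbf S$ and extend it by zero. Let $\mathbf S'$ be the set of nodes from which $\mathbf S$ is reachable, including $\mathbf S$. No link enters $\mathbf S'$, and no link goes from $\mathbf S$ to $\mathbf S'\setminus\mathbf S$. By the Cayley–Hamilton theorem,
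$$C_ie^{At}z_i=0,\qquad W_{ij}e^{At}(z_i-z_j)=0\qquad(i\in\mathbf S',\ j\in\mathcal N_i).$$
Take $x_0=0$, $\xi_i=z_i$ and no disturbances. By (16), $\hat x_i=e^{At}z_i$ is the solution on $\mathbf S'$. Then $e\notin\mathcal L_2$, which contradicts (3). ∎

**Remark 2.** The linear dependence on $\chi$ in (22) cannot be improved. Take two nodes with $A=1$, $B=0$, $C_1=1$, $C_2=0$, $W_{12}=1$ and $W_{21}=1/\chi$. Then $\rho=\chi$ and $1/3\le\mu\le1/2$. Let $x_0=\xi_1=0$ and $\xi_2=1$. Put $\hat x_1=\mathcal F_1(0,0,e^t)$, and let the only disturbance be $\epsilon_{21}=(e^t-\hat x_1)/\chi$ on $[0,T]$. By (16), this $\hat x_1$ and $\hat x_2=e^t$ solve the network equations on $[0,T]$. Then (3) gives
$$\int_0^T|e|^2dt\le\beta+\frac{2\gamma^2}{\chi^2}\int_0^T|e|^2dt .$$
Letting $T\to\infty$ shows that $\gamma^*\ge\chi/\sqrt2$.

**Remark 3.** Without semisimplicity, the constant in (13) must in general depend on $\beta$. Take one node with $\dot x^1=x^2$, $\dot x^2=0$ and $y=\lambda x^1+x^2+v$, where superscripts denote coordinates and $0<\lambda\le1$. The vector $(1,-\lambda)$ shows that $\mu^{-1/2}\ge\lambda^{-2}$. The filter $\dot{\hat x}^1=\hat x^2=y-\lambda\hat x^1$ has errors satisfying $\dot e^1=e^2$ and $\lambda e^1+e^2=v$. Squaring and integrating the last identity shows that it attains $\beta=\gamma=1/\lambda$.

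## V. NETWORK DESIGN AND TUNING FOR ISOTROPIC LINKS

For symmetric links that carry the whole estimate, signalling is unnecessary and the degree factor can be removed. In our normalization, the filter of [1] is
$$\dot{\hat x}_i=A\hat x_i+K_i^{-1}\Big[C_i^\top(y_i-C_i\hat x_i)+\sum_{j\in\mathcal N_i}W_{ij}^\top U_{ij}^{-1}(c_{ij}-W_{ij}\hat x_i)\Big], \tag{23}$$
$$\dot K_i=-K_iBB^\top K_i-A^\top K_i-K_iA+C_i^\top C_i+\sum_{j\in\mathcal N_i}G_{ij}-M_i^{-1}. \tag{24}$$
Here $\hat x_i(0)=\xi_i$, the matrices $Z_{ij},M_i>0$ are tuning parameters, and
$$U_{ij}=I+W_{ij}Z_{ij}W_{ij}^\top,\qquad G_{ij}=W_{ij}^\top U_{ij}^{-1}W_{ij}.$$
Theorem 1 of [1] assumes that (24) has bounded positive definite solutions on $[0,\infty)$ and that, for all $z\ne0$,
$$\sum_iz_i^\top M_i^{-1}z_i>z^\top Pz+\sum_{(i,j)\in\mathbf E}\big(2z_i^\top G_{ij}z_j-z_i^\top G_{ij}Z_{ij}G_{ij}z_i\big). \tag{25}$$

The proof is omitted in [1], so we record the calculation that we need. For $V=\sum_ie_i^\top K_ie_i$, equations (23) and (24) give
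$$\begin{aligned}\dot V={}&\sum_i\Big(|w|^2-|w+B^\top K_ie_i|^2+|v_i|^2-|v_i-C_ie_i|^2-e_i^\top M_i^{-1}e_i\Big)\\&+\sum_{(i,j)\in\mathbf E}\Big(2e_i^\top G_{ij}e_j-e_i^\top G_{ij}e_i+2\epsilon_{ij}^\top U_{ij}^{-1}W_{ij}e_i\Big).\end{aligned}$$
Substitute $G_{ij}=G_{ij}Z_{ij}G_{ij}+W_{ij}^\top U_{ij}^{-2}W_{ij}$ in the middle term of the second sum, and complete the square in $\epsilon_{ij}$. By (25) there is $\delta>0$ with
$$\dot V\le-e^\top Pe-\delta|e|^2+N|w|^2+|v|^2+|\epsilon|^2. \tag{26}$$
For $P=\gamma^{-2}I$, integration gives (3) with $\beta=\gamma^2\max_i\|K_i(0)\|$.

Call the links *symmetric and isotropic* if each has a reverse link and
$$W_{ij}^\top W_{ij}=W_{ji}^\top W_{ji}=g_{ij}I,\qquad g_{ij}>0 .$$
In this case $G_{ij}=(g_{ij}^{-1}I+Z_{ij})^{-1}$. The next proposition converts one global inequality into local ones, at a cost independent of the graph and of $n$.

**Proposition 1.** Let the links be symmetric and isotropic. Let $S_i$ be symmetric matrices such that
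$$\sum_iz_i^\top S_iz_i+\frac14\sum_{(i,j)\in\mathbf E}g_{ij}|z_i-z_j|^2>0\qquad\text{for all }z\ne0. \tag{27}$$
Then there are $Z_{ij}>0$ with
$$S_i+\sum_{j\in\mathcal N_i}\big(G_{ij}-Z_{ji}^{-1}\big)>0,\qquad i=1,\dots,N. \tag{28}$$

*Proof.* We use the inequality of Araki and Yamagami [21]: for square matrices $F_1,F_2$ and the Frobenius norm,
$$\big\|(F_1^\top F_1)^{1/2}-(F_2^\top F_2)^{1/2}\big\|_F^2\le2\|F_1-F_2\|_F^2. \tag{29}$$

Put $Y_{ij}=Z_{ij}^{-1}$. Then $G_{ij}=\Phi_{ij}(Y_{ij})$, where
$$\Phi_{ij}(Y)=g_{ij}I-g_{ij}^2(g_{ij}I+Y)^{-1}.$$
On $Y\ge0$ this map is continuous and matrix concave, and $\Phi_{ij}(Y)\le Y$. By continuity it suffices to satisfy (28) with $Y_{ij}\ge0$. Suppose this is impossible.

Consider the tuples $(\Sigma_i)$ of symmetric matrices such that, for some choice of $Y_{ij}\ge0$,
$$\Sigma_i\le S_i+\sum_{j\in\mathcal N_i}\big(\Phi_{ij}(Y_{ij})-Y_{ji}\big)\qquad\text{for all }i.$$
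They form a convex set that misses the open cone of positive definite tuples. Separation gives matrices $X_i\ge0$, not all zero, with
$$\sum_i\operatorname{tr}S_iX_i+\sum_{(i,j)\in\mathbf E}\Psi_{ij}\le0,\qquad \Psi_{ij}=\sup_{Y\ge0}\operatorname{tr}\big[\Phi_{ij}(Y)X_i-YX_j\big]. \tag{30}$$

Fix a link and write $g=g_{ij}$. We claim that
$$\Psi_{ij}+\Psi_{ji}\ge\frac g2\big\|X_i^{1/2}-X_j^{1/2}\big\|_F^2. \tag{31}$$
Adding the same positive multiple of $I$ to $X_i$ and $X_j$ cannot increase the left side, and the right side is continuous. So we may assume $X_i,X_j>0$. Let
$$\Theta=X_i^{-1/2}\big(X_i^{1/2}X_jX_i^{1/2}\big)^{1/2}X_i^{-1/2}>0,$$
which is the transport map between Gaussian distributions [22]. It satisfies $\Theta X_i\Theta=X_j$.

Work in an orthonormal eigenbasis of $\Theta$, with eigenvalues $\lambda_k$. If $X_i$ has diagonal entries $\alpha_k$, then $X_j$ has diagonal entries $\lambda_k^2\alpha_k$. The choices $Y=\operatorname{diag}\big(g(1-\lambda_k)_+/\lambda_k\big)$ and $Y=\operatorname{diag}\big(g(\lambda_k-1)_+\big)$ give, respectively,
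$$\Psi_{ij}\ge g\sum_k(1-\lambda_k)_+^2\alpha_k,\qquad \Psi_{ji}\ge g\sum_k(\lambda_k-1)_+^2\alpha_k .$$
The right sides add up to $g\|X_i^{1/2}-X_i^{1/2}\Theta\|_F^2$. Now (29) gives (31).

By (30) and (31),
$$\sum_i\operatorname{tr}S_iX_i+\frac14\sum_{(i,j)\in\mathbf E}g_{ij}\big\|X_i^{1/2}-X_j^{1/2}\big\|_F^2\le0 .$$
The left side is the sum over $k$ of the form in (27), evaluated at the $k$th columns of the matrices $X_i^{1/2}$. It is therefore positive, a contradiction. ∎

**Theorem 2.** Let $A$ not be Hurwitz, let the links be symmetric and isotropic, and let $\mu>0$. There are $Z_{ij},M_i>0$ and constant $K_i>0$ that satisfy (24) and (25) with $P=\gamma^{-2}I$ and
$$\gamma\lesssim(1+\bar c\|B\|)\,\mu^{-1/2}. \tag{32}$$
If $A=\lambda I$ with $\lambda\ge0$, put $\mu_0=\lambda_{\min}(H^\top H)$. Then such a tuning exists for every $\gamma>2\mu_0^{-1/2}$, and
$$\mu_0^{-1/2}\le\gamma^*\le2\mu_0^{-1/2}.$$

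*Proof.* It suffices to find $K_i>0$ for which the matrices
$$S_i=C_i^\top C_i-K_iBB^\top K_i-A^\top K_i-K_iA-\gamma^{-2}I$$
satisfy (27). Indeed, take $Z_{ij}$ from Proposition 1 and set
$$M_i^{-1}=S_i+\gamma^{-2}I+\sum_{j\in\mathcal N_i}G_{ij}>\gamma^{-2}I+\sum_{j\in\mathcal N_i}Z_{ji}^{-1}.$$
Then $K_i$ is an equilibrium of (24). Condition (25) holds because
$$2z_i^\top G_{ij}z_j-z_i^\top G_{ij}Z_{ij}G_{ij}z_i\le z_j^\top Z_{ij}^{-1}z_j .$$

To construct $K_i$, define
$$\Gamma_i=\int_0^1e^{-A^\top\tau}C_i^\top C_ie^{-A\tau}d\tau+\mu\Pi_s^\top\Pi_s,$$
$$J_i=\int_0^1(1-\tau)e^{-A^\top\tau}C_i^\top C_ie^{-A\tau}d\tau+\mu\int_0^\infty\Pi_s^\top e^{A^\top\tau}e^{A\tau}\Pi_s\,d\tau .$$
Integration by parts gives $A^\top J_i+J_iA=C_i^\top C_i-\Gamma_i$. Also $0\le J_i\lesssim\Gamma_i$ as quadratic forms, and $\|J_i\|\lesssim\bar c^{\,2}$ by (7).

Lemma 1(ii) gives $|O_i\Pi z_i|^2\lesssim z_i^\top\Gamma_iz_i$. Furthermore,
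$$|O_{ij}\Pi(z_i-z_j)|^2\lesssim g_{ij}|z_i-z_j|^2,\qquad \mu|z|^2\le2|O\tilde\Pi z|^2+2\mu|\tilde\Pi_sz|^2 .$$
Hence there is $\kappa_0>0$, depending only on $A$, with
$$\sum_iz_i^\top\Gamma_iz_i+\frac14\sum_{(i,j)\in\mathbf E}g_{ij}|z_i-z_j|^2>\kappa_0\mu|z|^2\qquad(z\ne0). \tag{33}$$

Let $\kappa_1=\kappa_0/(2+8\|A\|)$ and $K_i=\vartheta(J_i+\kappa_1\mu I)$, with $\vartheta>0$. For some $\kappa_2$ depending only on $A$,
$$K_iBB^\top K_i\le\|B\|^2\|K_i\|K_i\le\kappa_2\vartheta^2\bar c^{\,2}\|B\|^2(\Gamma_i+\kappa_1\mu I).$$
Choose
$$\vartheta=\frac1{1+2\kappa_2\bar c^{\,2}\|B\|^2},\qquad \gamma^{-2}=\frac{\vartheta\kappa_0\mu}4 .$$
Then (32) holds, and
$$S_i\ge(1-\vartheta)C_i^\top C_i+\frac\vartheta2\Gamma_i-\frac\vartheta2\kappa_1\mu(1+4\|A\|)I-\gamma^{-2}I\ge\frac\vartheta2(\Gamma_i-\kappa_0\mu I).$$
Since $\vartheta\le1$, (33) implies (27).

If $A=\lambda I$, take $K_i=\delta I$ instead. The form in (27) is then at least
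$$\tfrac14|Hz|^2-\big(\gamma^{-2}+2\lambda\delta+\delta^2\|B\|^2\big)|z|^2 .$$
This is positive for $\gamma>2\mu_0^{-1/2}$ and small $\delta>0$. For the lower bound, divide (15) by $\int_0^Te^{2\lambda t}dt$ and let $T\to\infty$. This gives $|z|\le\gamma|Hz|$ for all $z$. ∎

Theorems 1(a) and 2 together give a converse to the theorem of [1], for symmetric isotropic links and semisimple imaginary-axis eigenvalues. If any distributed filter attains a level $\gamma$, then the hypotheses of [1] can be met at a level $\lesssim(1+\bar c\|B\|)\gamma$, whatever the degrees. By Schur complements, the conditions (28) are linear matrix inequalities in $K_i$, $Z_{ij}^{-1}$ and $\gamma^{-2}$, so such a tuning can be found by semidefinite programming.

## VI. ILLUSTRATIVE EXAMPLE

Place $N\ge2$ nodes on a path, with links in both directions. Let
$$A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=I,\qquad W_{ij}=[1\ \ 1],\qquad C_1=[1\ \ 0],\qquad C_N=[0\ \ 1],$$
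and let $C_i=0$ at the other nodes. Each end of the path sees one unstable mode, and each link carries one scalar.

The matrix $O_{ij}$ has rows $[1\ \ 1]$ and $[1\ \ 2]$, so it is invertible. Up to absolute constant factors, $|Oz|^2$ therefore equals
$$Q(z)=|C_1z_1|^2+|C_Nz_N|^2+\sum_{i<N}|z_{i+1}-z_i|^2 .$$
The Cauchy–Schwarz inequality along the path gives $|z|^2\le N^2Q(z)$. The choice $z_i=(i,0)$ gives $Q(z)=N$ and $|z|^2\ge N^3/3$. Thus $\mu$ is of order $N^{-2}$. We may take $\rho=\sqrt2$, so Theorem 1 shows that $\gamma^*$ is of order $N$ and that the filter of Section III attains this order.

The theorem of [1] gives no guarantee for this network. To see this, take $z_1=(0,1)$ and $z_i=(1,0)$ for $i\ge2$. Then $Hz=0$, and $Az_i=\lambda_iz_i$ with $\lambda_i>0$. Any observer network that injects its residuals through gain matrices, as (23) does, has disturbance-free error dynamics
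$$\dot e=\big(\tilde A-L(t)H\big)e .$$
Suppose that $V=\sum_ie_i^\top K_i(t)e_i$, with continuously differentiable $K_i(t)\ge0$, satisfied $\dot V\le-\delta|e|^2$ for some $\delta>0$ and all $t$ and $e$. Evaluating at $e=z$ would give
$$\frac d{dt}\sum_iz_i^\top K_i(t)z_i\le-\delta|z|^2-2\sum_i\lambda_iz_i^\top K_i(t)z_i\le-\delta|z|^2\qquad\text{for all }t\ge0 .$$
This is impossible for a nonnegative function. In view of (26), the hypotheses of [1] fail for every $P\ge0$ and every tuning. The same argument excludes every other design of this form that is certified by a block-diagonal quadratic function with $\dot V\le-\delta|e|^2$.

## VII. CONCLUSIONS

For the model of Zamani and Ugrinovskii, a finite $H_\infty$ level is attainable exactly when every strongly connected component passes a detectability test. On strongly connected networks with bounded degrees, bounded sensor gains and short return paths of comparable strength, the optimal level over all causal filters is of order $\mu^{-1/2}$. This holds for a fixed, sufficiently large initial weight, and for an unrestricted initial weight when the imaginary-axis eigenvalues are semisimple. In the latter case, with symmetric isotropic links, the original minimum-energy filter reaches this order on every graph with $\mu>0$.

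We have not determined whether the factors $\sqrt d$ and $\ell$ in (22) are necessary. The optimal level for singular weights $P$, such as the consensus weight of [1], also remains open.
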